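# Additional Copies and the Cost of an Unknown Eigenbasis for Simple Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring $n$ copies of a quantum state in its eigenbasis produces a multinomial observation. We study the least total variation error $\delta_{n,k}$ with which this observation can be reproduced from $n+k$ copies when the eigenbasis is unknown. The dimension is fixed. The spectrum ranges over a compact set of strictly positive simple spectra that is the closure of its interior.

We show that $\delta_{n,0}$, the Le Cam distance between weak Schur sampling and the multinomial experiment, has exact order $1/n$. For fixed $k$, the order is $n^{-J}$, where the integer $J$ is determined by a truncated moment problem on a lattice. This statement excludes one boundary case, which for qubits arises at only finitely many values of the smallest Bloch radius.

For large $k$ and small $k/n$, every measurement has error at least $(k/n)^{(\tau+o(1))k}$, where $\tau$ is the smallest infidelity between an admissible spectrum and a degenerate one. The exponent $\tau$ is attained when it is sufficiently small relative to the least eigenvalue, and for qubits whenever the smallest Bloch radius is at most $1/\sqrt2$. For nearly pure qubits and slowly growing $k$, it is not attained.

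## 1 Introduction

An observer who knows the eigenbasis of a quantum state faces a classical problem. If the spectrum is $\theta$, then $n$ copies are equivalent to a count vector with multinomial law $M_\theta^{(n)}$. When the eigenbasis is a nuisance parameter, the relevant observation is the Young diagram produced by weak Schur sampling (WSS).

Lahiry [1] showed that WSS Blackwell-dominates every unitarily invariant measurement and is itself a randomization of the multinomial experiment. The first-order Bayes and minimax risks in [1] are obtained by comparing these two experiments. The present paper asks how far that comparison can be reversed.

Fix $d\ge2$ and a nonempty compact set

$$
\mathsf K\subset\Big\{\theta:\ \theta_1>\dots>\theta_d>0,\ \sum_i\theta_i=1\Big\}
$$

that is the closure of its relative interior. These are the parameter sets of the minimax theorem in [1], and **this assumption is in force throughout**. Put $\rho_{\theta,U}=U\operatorname{diag}(\theta)U^\dagger$ and

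$$
\delta_{n,k}:=\inf_{\mathsf M}\ \sup_{\theta\in\mathsf K,\ U\in U(d)}\Big\|\operatorname{Tr}\big[\rho_{\theta,U}^{\otimes(n+k)}\mathsf M(\cdot)\big]-M_\theta^{(n)}\Big\|_{\mathrm{TV}},
$$

where the infimum is over all POVMs on $n+k$ copies whose outcomes are count vectors of total $n$.

The other model of [1], the displaced thermal state, provides a benchmark. There a unitary transformation turns $n+1$ copies with unknown displacement into $n$ centered copies and one discarded mode [2]. A single additional copy thus removes the nuisance parameter exactly. For an unknown eigenbasis, we shall see that a bounded number of additional copies achieves any prescribed polynomial accuracy, but never more than polynomial accuracy.

### 1.1 Main contributions

The first result concerns fixed $k$. Up to an exponentially small error, the WSS law on $n+k$ copies is the convolution of $M_\theta^{(n)}$ with an explicit *signed* measure that does not depend on $n$. Let $2J$ be the lowest degree at which this measure fails, somewhere on $\mathsf K$, to be strictly positive on the nonzero polynomials that are nonnegative on the lattice. If it takes a negative value at that degree, then Theorem 4.1 gives

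$$
\delta_{n,k}\asymp n^{-J}.
$$

In particular, $\delta_{n,0}\asymp1/n$ for every $\mathsf K$. For qubits with smallest Bloch radius above $2/3$, the order is $n^{-1}$ for $k=0,1,2,3$ and $n^{-2}$ for $k=4$.

The second result concerns large $k$. Put

$$
\tau:=\frac12\min_{\theta\in\mathsf K}\ \min_{i<d}\big(\sqrt{\theta_i}-\sqrt{\theta_{i+1}}\big)^2,\qquad \varepsilon:=\min_{\theta\in\mathsf K}\theta_d .
$$

Theorem 5.1 shows that, as $k\to\infty$ and $k/n\to0$, the quantity $\log(1/\delta_{n,k})$ has order $k\log(n/k)$, and that

$$
\delta_{n,k}\ge(k/n)^{(\tau+o(1))k}.
$$

We construct a measurement that attains this exponent when $\tau\le c_0\varepsilon/d$, with $c_0$ an absolute constant. For qubits it attains the exponent whenever the smallest Bloch radius is at most $1/\sqrt2$. Remark 2 shows that some restriction is necessary.

### 1.2 Relation to existing results and literature

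Spectrum estimation from Young diagrams was developed by Keyl and Werner [3]. The determinantal form of their distribution, and its relation to the multinomial law, are classical; see Kuperberg [4]. The comparison in [1, Appendix C] is taken from Kahn and Guţă [5] and gives $\delta_{n,0}=O(n^{-1/2+\zeta})$ for every $\zeta>0$. We know of no earlier determination of the order of $\delta_{n,0}$, or of its dependence on $k$. The recent bounds for spectrum estimation in [6, 7] concern growing dimension, which is not treated here.

Measuring a loss of information in additional observations is an idea of Hodges and Lehmann [8]. Le Cam [9] and Mammen [10] studied the deficiency between samples of different sizes from one classical model. In our problem the larger sample carries a nuisance parameter.

Truncated moment problems on the integers are studied in [11]. Polynomials that are nonnegative only on the integers, integrated against a binomial law, appear in work on bounded independence [12]. Our localization lemma adapts the restricted-range method of Mhaskar and Saff [13] to multinomial weights. For two letters, its threshold corresponds to the asymptotic position of the extreme Krawtchouk zeros, familiar from coding theory [14].

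### Organization of the paper

Section 2 records the signed factorization, and Section 3 converts its positivity properties into bounds on $\delta_{n,k}$. Sections 4 and 5 treat fixed and growing $k$. Section 6 lists the cases left open. The longer proofs are in the appendices.

### 1.3 Notation

Let $\mathbb Z_s^d$ be the set of integer vectors with coordinate sum $s$, and let $\mathbb L_s$ be its nonnegative part. A polynomial on $\mathbb Z^d_s$ means a real polynomial in the first $d-1$ coordinates. Products, square roots and exponentials of vectors are taken coordinatewise, while $x^\beta=\prod_i x_i^{\beta_i}$ and $\beta!=\prod_i\beta_i!$. We write

$$
V(x)=\prod_{i<l}(x_i-x_l),\qquad b=\binom d2,\qquad \kappa=k+b,\qquad h=\sqrt{\kappa/n}.
$$

For a signed measure $\nu$, the integral of $f$ is $\nu(f)$, the positive and negative parts are $\nu^\pm$, and $\|\nu\|_{\rm TV}=\frac12\|\nu\|_1$. For probability vectors,

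$$
F(\theta,y)=\Big(\sum_i\sqrt{\theta_iy_i}\Big)^2,\qquad D(y\|\theta)=\sum_iy_i\log\frac{y_i}{\theta_i}.
$$

When $d=2$, the smallest Bloch radius is $r:=\min_{\mathsf K}(\theta_1-\theta_2)$. Positive constants $c,C$ may change from line to line. They never depend on $n$, and they depend on $k$ only in Section 4.

## 2 Preliminaries

### 2.1 Reduction to weak Schur sampling

We record a Young diagram $\lambda$ with $N$ boxes by the strictly decreasing vector $\ell\in\mathbb L_{N+b}$ with $\ell_i=\lambda_i+d-i$. By the formulas of Frobenius and Weyl, the WSS law is

$$
P_\theta^{(N)}(\ell)=\frac{N!\,V(\ell)}{\ell!}\,\frac{\det[\theta_i^{\ell_l}]_{i,l}}{V(\theta)}. \tag{1}
$$

Twirling a POVM replaces its outcome law by the average over $U$, so it does not increase the supremum defining $\delta_{n,k}$. Every invariant POVM has the same outcome laws as WSS followed by a Markov kernel [1, Section 5]. Therefore

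$$
\delta_{n,k}=\min_T\ \sup_{\theta\in\mathsf K}\big\|TP_\theta^{(n+k)}-M_\theta^{(n)}\big\|_{\rm TV}, \tag{2}
$$

where $T$ ranges over Markov kernels. Thus $\delta_{n,k}$ is a Le Cam deficiency.

For $k=0$, the deficiency in the opposite direction vanishes by the Robinson–Schensted–Knuth randomization [1, Appendix C]. Hence $\delta_{n,0}$ is the Le Cam distance between the two experiments.

### 2.2 A signed factorization

Define a signed measure on $\mathbb L_{N+b}$, extended by zero to $\mathbb Z^d_{N+b}$, by

$$
\nu_\theta^{(N)}(\ell):=\frac{N!\,V(\ell)}{\ell!}\,\frac{\theta^\ell}{V(\theta)}=\frac{N!}{(N+b)!}\,\frac{V(\ell)}{V(\theta)}\,M_\theta^{(N+b)}(\ell). \tag{3}
$$

Let $\nu_{\theta,\downarrow}^{(N)}$ be its restriction to strictly decreasing vectors. This restriction is nonnegative.

**Lemma 2.1.** *The following hold uniformly in $\theta\in\mathsf K$ and $N\ge0$.*

*(i) The measure $\nu_\theta^{(N)}$ has total mass one, $\|\nu_\theta^{(N)}\|_1\le C$, and*

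$$
\sum_\ell\nu_\theta^{(N)}(\ell)x^\ell=\frac{V(\theta x)}{V(\theta)}\langle\theta,x\rangle^N,\qquad \nu_\theta^{(n+k)}=M_\theta^{(n)}*\nu_\theta^{(k)}. \tag{4}
$$

*(ii) For $\sigma>0$, the set $\{\|\ell/(N+b)-\theta\|_\infty>\sigma\}$ has $|\nu_\theta^{(N)}|$-mass at most $Ce^{-2\sigma^2N}$.*

*(iii) Both $\nu_\theta^{(N)}$ and $\nu_{\theta,\downarrow}^{(N)}$ are within $Ce^{-cN}$ of $P_\theta^{(N)}$ in $\|\cdot\|_1$.*

*Proof.* Expand $V(x)=\det[x_i^{d-l}]$. The coefficient of $x^\ell$ in $V(x)(\sum_ix_i)^N$ is

$$
N!\det\big[1/(\ell_i-d+l)!\big]=N!\,V(\ell)/\ell!.
$$

This gives (4) and the total mass. By (3), $|\nu_\theta^{(N)}|\le CM_\theta^{(N+b)}$, which gives the norm bound and, by Hoeffding's inequality, (ii).

Expanding the determinant in (1) shows that $P_\theta^{(N)}$ is the image of $\nu_\theta^{(N)}$ under sorting. Hence (iii) follows from (ii), with $\sigma$ less than half the smallest eigenvalue gap on $\mathsf K$. ∎

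From now on we abbreviate $\nu_\theta:=\nu_\theta^{(k)}$. This measure is supported on $\mathbb L_\kappa$.

## 3 Positivity and the comparison of experiments

If $\nu_\theta$ were a probability measure, (4) would represent the WSS observation approximately as $\ell=\alpha+\beta$ with $\alpha\sim M_\theta^{(n)}$. The conditional law of $\alpha$ given $\ell$ would be free of $\theta$, and sampling from it would solve the problem. The next two propositions quantify the obstruction caused by $\nu_\theta^-$.

### 3.1 A sufficient condition

**Proposition 3.1 (Moment-preserving randomization).** *Let $\eta>0$ and $R\ge1$. There are $c,C$, depending only on $\mathsf K,\eta,R$, with the following property. Suppose that $\kappa\le cn$, that $m$ is an integer with $1\le m\le R\kappa$, and that*

$$
\mathbb L_\kappa\subseteq S\subseteq\mathbb Z_\kappa^d\cap[-R\kappa,R\kappa]^d .
$$

*Assume that*

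$$
e^{\eta\kappa}\,\nu_\theta^-(p)\le e^{-\eta\kappa}\,\nu_\theta^+(p) \tag{5}
$$

*for all $\theta\in\mathsf K$ and all polynomials $p$ of degree less than $m$ that are nonnegative on $S$. Then*

$$
\delta_{n,k}\le C^\kappa h^m+Ce^{-cn}.
$$

The proof is given in Appendix A. It makes the signed conditional law nonnegative without changing its moments of order below $m$.

### 3.2 A necessary condition

**Proposition 3.2 (Lower bound for all measurements).** *Let $\theta$ be an interior point of $\mathsf K$, and let $R\ge1$. There are $c,C$, depending only on $\mathsf K,\theta,R$, with the following property. Suppose that $\kappa\le cn$ and that the finite real sum*

$$
f(\beta)=\sum_sc_se^{\langle u_s,\beta\rangle},\qquad u_s\in\mathbb R^d,\quad\|u_s\|_\infty\le Rh,
$$

*is nonnegative on $\mathbb Z^d_\kappa$. Then*

$$
-\nu_\theta(f)\le C^\kappa\Big(\sum_s|c_s|\Big)\big(\delta_{n,k}+e^{-cn}\big).
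$$

*Proof.* Let $T$ attain the minimum in (2), and put $N=n+k$. For $\alpha\in\mathbb L_n$, define

$$
H_\alpha(x)=\frac{\alpha!}{n!}\sum_{\ell_1>\dots>\ell_d}T(\ell,\alpha)\frac{N!\,V(\ell)}{\ell!}\,x^{\ell-\alpha},\qquad G(x)=V(x)\Big(\sum_ix_i\Big)^k.
$$

Both functions are homogeneous of degree $\kappa$, and the Laurent polynomial $H_\alpha$ has nonnegative coefficients. For $y\in\mathsf K$,

$$
T\nu^{(N)}_{y,\downarrow}(\alpha)=M_y^{(n)}(\alpha)\,H_\alpha(y)/G(y).
$$

Since $0<G(y)\le1$, Lemma 2.1(iii) gives

$$
\sum_\alpha M_y^{(n)}(\alpha)\,|H_\alpha(y)-G(y)|\le2\delta_{n,k}+Ce^{-cn}. \tag{6}
$$

Put $Z_s=\sum_i\theta_ie^{u_{s,i}}$ and $y_s=\theta e^{u_s}/Z_s$. If $c$ is small, then $y_s\in\mathsf K$ and $Z_s\le e^R$. Nonnegativity of $f$ gives $\sum_sc_sH_\alpha(\theta e^{u_s})\ge0$. On the other hand, (4) gives $\sum_sc_sG(\theta e^{u_s})=V(\theta)\nu_\theta(f)$. Hence, for every $\alpha$,

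$$
-V(\theta)\,\nu_\theta(f)\le e^{R\kappa}\sum_s|c_s|\,|H_\alpha(y_s)-G(y_s)|. \tag{7}
$$

By Markov's inequality, the event $\|\alpha-n\theta\|_1\le2\sqrt{dn}$ has $M_\theta^{(n)}$-probability at least $1/2$. Hoeffding's lemma gives $\log Z_s\le\langle u_s,\theta\rangle+R^2h^2/2$. On that event, therefore,

$$
\frac{M_{y_s}^{(n)}(\alpha)}{M_\theta^{(n)}(\alpha)}=e^{\langle u_s,\alpha\rangle}Z_s^{-n}\ge\exp\big(-2R\sqrt{d\kappa}-R^2\kappa/2\big)
$$

for all $s$. Thus $\sum_\alpha\min_sM_{y_s}^{(n)}(\alpha)\ge C^{-\kappa}$. Multiply (7) by $\min_sM^{(n)}_{y_s}(\alpha)$, sum over $\alpha$, and apply (6). ∎

## 4 Deficiency for a fixed number of additional copies

### 4.1 The lattice moment criterion

Let $\mathcal P_j$ be the set of polynomials of degree at most $2j$ that are nonnegative on $\mathbb Z^{d-1}$ and whose coefficients have absolute sum one. This set is compact. Define

$$
\mu_{k,j}:=\min_{\theta\in\mathsf K}\ \min_{p\in\mathcal P_j}\nu_\theta(p),\qquad J_k:=\min\{j:\ \mu_{k,j}\le0\}.
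$$

We have $\mu_{k,0}=1$. For large $j$ we have $\mu_{k,j}<0$: take the square of a polynomial that vanishes on $\mathbb L_\kappa$ except at one point where $V<0$. Thus $1\le J_k<\infty$.

**Theorem 4.1 (Order of the deficiency).** *Fix $k,j\ge0$. For all sufficiently large $n$:*

*(i) if $\mu_{k,j}>0$, then $\delta_{n,k}\le Cn^{-j-1}$;*

*(ii) if $\mu_{k,j}<0$, then $\delta_{n,k}\ge cn^{-j}$.*

*Consequently, $\delta_{n,k}\asymp n^{-J_k}$ provided that $\mu_{k,J_k}\ne0$.*

*Proof.* If a polynomial is nonnegative on $\mathbb Z^{d-1}$, then its leading homogeneous part is nonnegative on $\mathbb R^{d-1}$. This follows by dilating lattice points and using the density of rational directions. In particular, its degree is even.

(i) We claim that (5) holds with $m=2j+2$ for some finite $S\supseteq\mathbb L_\kappa$ and some $\eta>0$. Otherwise, take finite sets $S_i\uparrow\mathbb Z^d_\kappa$ and numbers $\eta_i\downarrow0$, and choose pairs $(\theta_i,p_i)$ violating (5), with $p_i$ normalized. A subsequential limit $(\theta,p)$ satisfies $\nu_\theta(p)\le0$. The polynomial $p$ is nonnegative on the whole lattice and has degree at most $2j+1$, so $p\in\mathcal P_j$. This contradicts $\mu_{k,j}>0$. Proposition 3.1 now gives the bound.

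(ii) By continuity, there are an interior point $\theta$ of $\mathsf K$ and $p_0\in\mathcal P_j$ with $\nu_\theta(p_0)<0$. For small $\zeta>0$, the polynomial $p(x)=p_0(x)+\zeta(1+|x|^2)^j$ still satisfies $\nu_\theta(p)<0$. It is strictly positive on $\mathbb Z^{d-1}$. Its leading form is positive definite, so it is also positive outside some cube $[-L,L]^{d-1}$. Put

$$
f(\beta)=p\big(\varphi(\beta_1),\dots,\varphi(\beta_{d-1})\big),\qquad\varphi(x)=\frac{e^{hx}-1}{h}.
$$

The map $\varphi$ is increasing and tends to the identity as $h\to0$. For small $h$, lattice points outside $[-L-1,L+1]^{d-1}$ are therefore mapped outside $[-L,L]^{d-1}$. At the finitely many other lattice points, $f>0$ by continuity. Thus $f\ge0$ on the lattice.

Finally, $\nu_\theta(f)\to\nu_\theta(p)$, and $f$ has the form required in Proposition 3.2 with $R=2j$ and $\sum_s|c_s|\le Ch^{-2j}$. That proposition gives (ii). ∎

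### 4.2 Consequences and the role of the lattice

Write $\Sigma(\theta)=\operatorname{diag}(\theta)-\theta\theta^\top$.

**Corollary 4.2 (Le Cam distance).** *We have $\delta_{n,0}\asymp1/n$. More generally, for fixed $k$ we have $\delta_{n,k}\asymp1/n$ whenever, for some $\theta\in\mathsf K$ and $v\in\mathbb R^d$,*

$$
k\,v^\top\Sigma(\theta)v<\sum_{i<l}\frac{\theta_i\theta_l}{(\theta_i-\theta_l)^2}(v_i-v_l)^2. \tag{8}
$$

*Proof.* Set $x=e^{sv}$ in (4), take logarithms, and differentiate twice at $s=0$. This shows that the variance of $\langle v,\beta\rangle$ under $\nu_\theta$ is the left side of (8) minus the right side. A negative variance gives $\mu_{k,1}<0$, while $\mu_{k,0}=1$. For $k=0$, any nonconstant $v$ satisfies (8). ∎

For qubits, up to a positive factor independent of $\beta$,

$$
\nu_\theta(\beta)\propto(\beta_1-\beta_2)\binom{k+1}{\beta_1}\Big(\frac{\theta_1}{\theta_2}\Big)^{(\beta_1-\beta_2)/2}. \tag{9}
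$$

As the Bloch radius increases, the positive terms on the right grow and the negative terms shrink in absolute value.

**Corollary 4.3 (Qubits).** *Let $d=2$ and fix $k$. Then $\delta_{n,k}\ge cn^{-\lceil(k+1)/4\rceil}$ for large $n$. The integer $J_k$ depends on $\mathsf K$ only through $r$, and $\delta_{n,k}\asymp n^{-J_k}$ for all but at most $k/4$ values of $r$.*

*Proof.* The case $k=0$ is Corollary 4.2. Let $k\ge1$ and $j=\lceil(k+1)/4\rceil$. The polynomial $\prod_{a=0}^{2j-1}(\beta_2-a)$ is nonnegative on the integers. It vanishes on the support of $\nu_\theta^+$ and is positive at $\beta_2=k+1$. Hence $\mu_{k,j}<0$.

Now let $1\le j\le k/4$. No $p\in\mathcal P_j$ vanishes on the whole support of $\nu_\theta$, which has at least $k+1$ points. The integral of $p$ against the right side of (9) is therefore strictly increasing in the Bloch radius. It follows that the sign of $\mu_{k,j}$ depends only on $r$, and is zero for at most one value of $r$. ∎

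**Remark 1 (The fourth copy).** For qubits, $\delta_{n,k}\asymp1/n$ for all $k\le3$. For $k=4$, put $X=\beta_2$ and take the point of $\mathsf K$ with Bloch radius $r$. By (4),

$$
\nu_\theta(X)=\theta_2(4-1/r),\qquad\nu_\theta\big(X(X-1)\big)=2\theta_2^2(6-4/r).
$$

If $r<2/3$, the second quantity is negative, so $\delta_{n,4}\asymp n^{-1}$. If $r>2/3$, then

$$
0<\nu_\theta\big(X(X-1)\big)<\nu_\theta(X)<1/2.
$$

These are the moments of a strictly positive law on $\{0,1,2\}$. Hence $\mu_{4,1}>0$ and $\delta_{n,4}\asymp n^{-2}$.

Condition (8) reads $k<1/r^2$. At $r=3/4$ the variance obstruction therefore disappears at $k=2$, but the lattice keeps the order at $1/n$ until $k=4$.

## 5 Deficiency for a growing number of additional copies

### 5.1 The fidelity exponent

The infidelity $1-F(\theta,y)$ is the squared distance from the unit vector $\sqrt\theta$ to the ray through $\sqrt y$. The distance from $\sqrt\theta$ to the half-space $\{x_i\le x_{i+1}\}$ is $(\sqrt{\theta_i}-\sqrt{\theta_{i+1}})/\sqrt2$, and it is attained by averaging these two coordinates. Hence

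$$
\tau=\min\{1-F(\theta,y):\ \theta\in\mathsf K,\ y\text{ a probability vector that is not strictly decreasing}\}. \tag{10}
$$

For qubits, $\tau=(1-\sqrt{1-r^2})/2$. With the absolute constant $c_0=10^{-6}$, which we have not optimized, set

$$
\tau_*:=\begin{cases}\min\{\tau,\ (1-r)/2\},&d=2,\\ \min\{\tau,\ c_0\varepsilon/d\},&d\ge3.\end{cases}
$$

**Theorem 5.1 (Value of an additional copy).** *For every $\zeta>0$ there are $k_0$ and $c>0$ such that*

$$
\Big(\frac kn\Big)^{(\tau+\zeta)k}\le\delta_{n,k}\le\Big(\frac kn\Big)^{(\tau_*-\zeta)k}\qquad\text{whenever }k_0\le k\le cn.
$$

*In particular, suppose that $\tau\le c_0\varepsilon/d$, or that $d=2$ and $r\le1/\sqrt2$. Then*

$$
\frac{\log(1/\delta_{n,k})}{k\log(n/k)}\longrightarrow\tau\qquad\text{as }k\to\infty,\ k/n\to0. \tag{11}
$$

The proof is given in Appendix A. The limit (11) applies, for example, to the sets $\{\theta_d\ge\varepsilon,\ \theta_i-\theta_{i+1}\ge\gamma\}$ considered in [1], for fixed $\varepsilon<1/d$ and all sufficiently small $\gamma>0$.

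**Remark 2 (A restriction is necessary).** Let $d=2$ and $r>\sqrt3/2$, so that $\tau>1/4$. If $k\to\infty$ sufficiently slowly with $n$, Corollary 4.3 shows that the ratio in (11) has limit superior at most $1/4$. Thus (11) fails for nearly pure qubits.

### 5.2 Decision-theoretic consequences

Consider a spectrum-only loss with values in $[0,1]$. Let $\mathfrak R_n^{\rm Mult}$ be the optimal risk in the multinomial experiment, and let $\mathfrak R_n^{\rm all}$ be the optimal risk over all POVMs on $n$ copies. These may both be minimax risks over $\mathsf K$. They may also both be Bayes risks for an arbitrary prior on $\mathsf K$, with a Haar-distributed eigenbasis.

**Corollary 5.2 (Transfer of risks).** *For every $a>0$ there are $k$ and $C$, depending only on $a$ and $\mathsf K$, such that for all these decision problems and all $n>k$,*

$$
\mathfrak R_n^{\rm Mult}\le\mathfrak R_n^{\rm all}\le\mathfrak R_{n-k}^{\rm Mult}+Cn^{-a}.
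$$

*No single $k$ works for all $a$.*

*Proof.* The first inequality holds because WSS is a randomization of the multinomial experiment. Composing a multinomial rule with the kernel in (2) gives the second inequality with remainder $\delta_{n-k,k}$. By Theorem 5.1, this remainder is $O(n^{-a})$ for a large fixed $k$.

By Le Cam's randomization criterion [15], $\delta_{n-k,k}$ is the supremum of the differences of Bayes risks over finitely supported priors and losses with values in $[0,1]$. Theorem 4.1(ii) bounds it below by a power of $n$ for every fixed $k$. ∎

The corollary requires neither a density for the prior nor smoothness of the functional being estimated.

## 6 Discussion

The thermal and spectral models of [1] admit the same kind of sufficiency reduction, but their nuisance parameters have different costs. In the spectral model the additional copies enter through a signed measure. The attainable accuracy is governed by the degree at which nonnegative polynomials detect its negative part.

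Two cases remain unresolved. When $\mu_{k,J_k}=0$, Theorem 4.1 gives upper and lower bounds of different orders. When $\tau_*<\tau$, Theorem 5.1 determines $\log(1/\delta_{n,k})$ only up to a constant factor. For qubits, (11) holds for $r\le1/\sqrt2$ and fails for $r>\sqrt3/2$, and we have not located the transition.

## Appendix A. Proof of the main results

### Proof of Proposition 3.1

Put $N=n+k$ and $\bar\ell=\ell/(n+\kappa)$. Distances are measured in the supremum norm.

**The signed kernel.** For strictly decreasing $\ell\in\mathbb L_{n+\kappa}$, set

$$
L_\ell(\beta)=\frac{M_\theta^{(n)}(\ell-\beta)\,\nu_\theta(\beta)}{\nu_\theta^{(N)}(\ell)}.
$$

By (3) this does not depend on $\theta$, and by (4) it sums to one over $\beta$. For $y\in\mathsf K$ and $\beta\in\mathbb L_\kappa$,

$$
L_\ell(\beta)=\nu_y(\beta)\cdot\frac{n!\,(n+\kappa)^k}{N!}\cdot\frac{V(y)}{V(\bar\ell)}\cdot\prod_i\prod_{s=0}^{\beta_i-1}\frac{\ell_i-s}{(n+\kappa)y_i}.
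$$

When $\|\bar\ell-y\|_\infty$ and $\kappa/n$ are small, the factor multiplying $\nu_y(\beta)$ is $\exp\{O(\kappa(\|\bar\ell-y\|_\infty+\kappa/n))\}$. We may therefore fix $\sigma>0$, and then a small $c$, so that the following holds. Whenever $y\in\mathsf K$ and $\|\bar\ell-y\|_\infty\le3\sigma$, the vector $\ell$ is strictly decreasing, its coordinates are at least $R\kappa$, and

$$
L_\ell\ge\xi_y:=e^{-\eta\kappa}\nu_y^+-e^{\eta\kappa}\nu_y^-. \tag{12}
$$

**Removal of the negative part.** Let $\mathcal A\subset\mathbb R^S$ be the space of signed measures that annihilate all polynomials of degree less than $m$. The cone $\mathbb R_+^S+\mathcal A$ is polyhedral. Its dual consists of the restrictions to $S$ of those polynomials of degree less than $m$ that are nonnegative on $S$. By (5) and Farkas' lemma, $\xi_y$ belongs to this cone.

Thus there is $\omega_y\in\mathcal A$ with $\xi_y+\omega_y\ge0$. Since $\omega_y$ has total mass zero and $\omega_y^-\le\nu_y^+$, we have $\|\omega_y\|_1\le C$.

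**Construction of the randomization.** Fix a finite $\sigma$-net $\{y_a\}\subset\mathsf K$, and write $\omega_a=\omega_{y_a}$. Partition $\mathbb Z^d_{n+\kappa}$ into sets $\Omega_a$ according to the net point nearest to $\bar\ell$. Let $\mathsf U$ be the uniform law on

$$
\Big\{\sum_{i<d}s_i(e_i-e_d):\ s_i\in\mathbb Z,\ 0\le s_i<\lceil1/h\rceil\Big\},
$$

and set $\chi_a=1_{\Omega_a}*\mathsf U^{*m}$. The functions $\chi_a$ form a partition of unity. The support of $\mathsf U^{*m}$ has radius at most $dm/h\le dRhn$, which is at most $\sigma n/2$ if $c$ is small.

Let $\mathcal T=\{\ell:\operatorname{dist}(\bar\ell,\mathsf K)\le\sigma\}$. If $\ell\in\mathcal T$ and $\chi_a(\ell)>0$, then $\|\bar\ell-y_a\|_\infty\le3\sigma$. By (12), for $\ell\in\mathcal T$ the formula

$$
T(\ell,\ell-\beta)=\sum_a\chi_a(\ell)\{L_\ell(\beta)+\omega_a(\beta)\},\qquad\beta\in S,
$$

defines a probability distribution on $\mathbb L_n$. Define $T$ arbitrarily outside $\mathcal T$.

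Fix $\theta\in\mathsf K$ and put $g_a=\chi_a\nu_\theta^{(N)}$. By Lemma 2.1, $TP_\theta^{(N)}$ is within $Ce^{-cn}$ in $\|\cdot\|_1$ of

$$
\alpha\longmapsto\sum_\beta1_{\mathcal T}(\alpha+\beta)\Big\{M_\theta^{(n)}(\alpha)\nu_\theta(\beta)+\sum_a\omega_a(\beta)g_a(\alpha+\beta)\Big\}.
$$

Removing the indicator costs a further $Ce^{-cn}$. For the second term this follows from Lemma 2.1(ii). For the first, $\alpha+\beta\notin\mathcal T$ forces $\|\alpha/n-\theta\|_\infty>\sigma/2$, and Hoeffding's inequality applies. Since $\nu_\theta$ has mass one,

$$
\|TP_\theta^{(N)}-M_\theta^{(n)}\|_1\le\sum_a\Big\|\sum_\beta\omega_a(\beta)\,g_a(\cdot+\beta)\Big\|_1+Ce^{-cn}. \tag{13}
$$

**Smoothing.** Let $\nabla_i$ be the forward difference in direction $e_i-e_d$. Since $\|\nabla_i\mathsf U\|_1\le2h$, we have $\|\nabla^s\chi_a\|_\infty\le(2h)^{|s|}$ for multi-indices with $|s|\le m$.

Put $n'=\lfloor n/m\rfloor$ and let $X\sim M_\theta^{(n'+1)}$. Then

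$$
\|\nabla_iM_\theta^{(n')}\|_1=\frac{\mathbb E\,|X_i/\theta_i-X_d/\theta_d|}{n'+1}\le\Big(\frac{1/\theta_i+1/\theta_d}{n'+1}\Big)^{1/2}\le Ch.
$$

By (4), $\nu_\theta^{(N)}=(M_\theta^{(n')})^{*m}*\nu_\theta^{(N-mn')}$. Placing each difference on a separate multinomial factor gives $\|\nabla^s\nu_\theta^{(N)}\|_1\le C(Ch)^{|s|}$ for $|s|\le m$. The discrete product rule gives $\|\nabla^sg_a\|_1\le(Ch)^m$ for $|s|=m$. Hence

$$
\|\nabla^sg_a\|_1\le2^{|s|}(Ch)^m\qquad\text{for all }|s|\ge m. \tag{14}
$$

Choose $\beta^0\in\mathbb Z_\kappa^d$ with $\beta_i^0=\min_S\beta_i$ for $i<d$. For $\beta\in S$, translation by $\beta-\beta^0$ is the operator

$$
\prod_{i<d}(1+\nabla_i)^{\beta_i-\beta_i^0}=\sum_s\ \prod_{i<d}\binom{\beta_i-\beta_i^0}{s_i}\nabla^s.
$$

The coefficients with $|s|<m$ are polynomials in $\beta$ of degree less than $m$, so $\omega_a$ annihilates them. By (14), the remaining terms contribute at most $\|\omega_a\|_1\,3^{2dR\kappa}(Ch)^m$ to the $a$th summand in (13). Since $m\le R\kappa$ and the size of the net is bounded, the proposition follows. ∎

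### Proof of Theorem 5.1

In both parts we use the following facts, valid for large $k$ and small $k/n$. A factor $C^\kappa$ is absorbed by an arbitrarily small change of $t$ in $(k/n)^{tk}$. So is the replacement of $\kappa$ by $k$. Finally, $e^{-cn}\le(k/n)^{2k}$.

**Lower bound.** Fix $t\in(\tau,1)$. The minimizer in (10) obtained by averaging two adjacent coordinates of $\sqrt\theta$ has exactly one tie. Perturbing it and $\theta$ slightly, we obtain an interior point $\theta$ of $\mathsf K$ and a probability vector $y$ with

$$
V(y)<0,\qquad 1-F<t,\qquad\text{where }F:=F(\theta,y).
$$

Put $v_i=\sqrt{y_i/(F\theta_i)}-1$. Then $\sum_i\theta_iv_i=0$ and $\sum_i\theta_iv_i^2=w:=1/F-1$. Define

$$
E_z(\beta)=\prod_i(1+zv_i)^{\beta_i}.
$$

For $\beta\in\mathbb L_\kappa$ this is a polynomial in $z\in\mathbb C$. Writing $\|\cdot\|$ for the norm of $L^2(M_\theta^{(\kappa)})$, we have

$$
\|E_z\|^2=(1+w|z|^2)^\kappa,\qquad E_1^2\,M_\theta^{(\kappa)}=F^{-\kappa}M_y^{(\kappa)}. \tag{15}
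$$

Thus $E_1^2$ moves the multinomial mass to the region where $\nu_\theta$ is negative. We approximate $E_1$ by extrapolation from small values of $z$.

Let $j=\lceil t\kappa\rceil$, and let $\mathcal L_0,\dots,\mathcal L_j$ be the Lagrange polynomials for the nodes $z_s=sh/j$. Set $q=\sum_s\mathcal L_s(1)E_{z_s}$. Its coefficients satisfy

$$
\sum_s|\mathcal L_s(1)|\le\sum_s\frac{(j/h)^j}{s!\,(j-s)!}\le(2e/h)^j. \tag{16}
$$

The derivative of $\frac12\log(1+wx^2)-t\log x$ at $x=1$ is $1-F-t<0$. Hence there is $x>1$ with $x^{-2t}(1+wx^2)<1+w$. Hermite's remainder formula reads

$$
E_1-q=\frac1{2\pi i}\oint_{|z|=x}\ \prod_{s=0}^j\frac{1-z_s}{z-z_s}\ \frac{E_z}{z-1}\,dz.
$$

For small $h$, it follows that

$$
\|E_1-q\|\le C(x-h)^{-t\kappa}(1+wx^2)^{\kappa/2}\le Ce^{-c\kappa}\|E_1\|.
$$

By (15) and the Cauchy–Schwarz inequality,

$$
\big\|F^\kappa q^2M_\theta^{(\kappa)}-M_y^{(\kappa)}\big\|_1\le Ce^{-c\kappa}.
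$$

By (3),

$$
\nu_\theta(\beta)=\frac{k!\,\kappa^b}{\kappa!}\,\frac{V(\beta/\kappa)}{V(\theta)}\,M_\theta^{(\kappa)}(\beta),\qquad\frac{k!\,\kappa^b}{\kappa!}\to1. \tag{17}
$$

The law of large numbers under $M_y^{(\kappa)}$ now gives $F^\kappa\nu_\theta(q^2)\to V(y)/V(\theta)<0$ as $k\to\infty$, uniformly for small $h$. Hence $-\nu_\theta(q^2)\ge c$ for large $k$.

For small $h$, the numbers $1+z_sv_i$ are positive. Therefore $f=q^2$ is defined and nonnegative on all of $\mathbb Z^d_\kappa$. It is a combination of functions $E_{z_s}E_{z_{s'}}=e^{\langle u,\beta\rangle}$ with $\|u\|_\infty\le4\|v\|_\infty h$. Proposition 3.2 and (16) give

$$
\delta_{n,k}+e^{-cn}\ge C^{-\kappa}(\kappa/n)^{\lceil t\kappa\rceil}.
$$

Since $t>\tau$ was arbitrary, the lower bound follows.

**Upper bound.** We use the following lemma, which is proved in Appendix B.

**Lemma A.1 (Localization in a fidelity ball).** *Let $0<t<t'$. There is $c>0$ such that, for all large $\kappa$ and all polynomials $p$ of degree at most $2t\kappa$ that are nonnegative on $\mathbb L_\kappa$,*

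$$
\sum_{\beta:\ 1-F(\theta,\beta/\kappa)\ge t'}p(\beta)\,M_\theta^{(\kappa)}(\beta)\le e^{-c\kappa}M_\theta^{(\kappa)}(p) \tag{18}
$$

*in each of the following cases:*

*(a) $t\le c_0\varepsilon/d$, uniformly over probability vectors $\theta$ with $\min_i\theta_i\ge\varepsilon$;*

*(b) $d=2$, and $\theta$ is fixed with $t<\theta_2<\theta_1$.*

Fix $0<t<t'<\tau_*$. By (10) and compactness, $V(y)\ge c$ whenever $\theta\in\mathsf K$ and $1-F(\theta,y)\le t'$. Wherever (18) holds, (17) therefore gives

$$
\nu_\theta^+(p)\ge c\,M_\theta^{(\kappa)}(p),\qquad\nu_\theta^-(p)\le Ce^{-c\kappa}M_\theta^{(\kappa)}(p).
$$

For large $k$, this is (5) with $S=\mathbb L_\kappa$, $m=\lceil2t\kappa\rceil$, and a number $\eta>0$ independent of $k$.

If $d\ge3$, case (a) applies throughout $\mathsf K$. If $d=2$, case (b) applies at the point of Bloch radius $r$, and the monotonicity in (9) extends (5) to the rest of $\mathsf K$. Proposition 3.1 with $R=1$ gives

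$$
\delta_{n,k}\le C^\kappa(\kappa/n)^{t\kappa}+Ce^{-cn}.
$$

Since $t<\tau_*$ was arbitrary, the upper bound follows.

For qubits, $\tau\le(1-r)/2$ is equivalent to $r\le1/\sqrt2$, and it is also implied by $\tau\le c_0\varepsilon/2$. Under either hypothesis of (11) we thus have $\tau_*=\tau$. ∎

## Appendix B. Proof of the technical lemma

### Proof of Lemma A.1(a)

Assume $p\ne0$. On the probability simplex, put

$$
\tilde p(y)=p(\kappa y),\qquad\Phi(y)=\tilde p(y)\,e^{-\kappa D(y\|\theta)}.
$$

Normalize so that $\max|\Phi|=1$, and let the maximum be attained at $y^*$. The standard bounds for types are

$$
(\kappa+1)^{-d}\le M_\theta^{(\kappa)}(\beta)\,e^{\kappa D(\beta/\kappa\|\theta)}\le1,\qquad|\mathbb L_\kappa|\le(\kappa+1)^d.
$$

It therefore suffices to prove two statements:

- $|\Phi(y)|\le e^{-c\kappa}$ whenever $1-F(\theta,y)\ge t'$;
- $|\Phi(\beta/\kappa)|\ge1/2$ for some $\beta\in\mathbb L_\kappa$.

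We use Bernstein's growth inequality. A polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded by $(3+\sqrt8)^m\le6^m$ at the point $3$, and by $(1+\sqrt2)^m\le3^m$ on the unit disc. We also use

$$
1-F(\theta,y)\le\|\sqrt y-\sqrt\theta\|_2^2\le D(y\|\theta). \tag{19}
$$

**Step 1: distant points.** By convexity of $D(\cdot\|\theta)$, we have $|\tilde p|\le e^{\kappa D(y\|\theta)/2}$ on the segment from $\theta$ to $(\theta+y)/2$. Bernstein's inequality along this line gives

$$
|\Phi(y)|\le6^{2t\kappa}e^{-\kappa D(y\|\theta)/2}\le e^{\kappa(4t-D(y\|\theta)/2)}.
$$

Hence $D(y^*\|\theta)\le8t$, and $|\Phi(y)|\le e^{-t\kappa}$ whenever $D(y\|\theta)\ge10t$.

**Step 2: the sharp threshold.** Suppose that $D(y\|\theta)\le10t$ and $1-F\ge t'$, where $F=F(\theta,y)$. Put $A=\sqrt{F\theta}$ and $B=\sqrt y-A$. Then $\langle A,B\rangle=0$ and $\|B\|_2^2=1-F$. By (19) and the bound on $t$, we have $|B_i|\le A_i/2$. The chord

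$$
Y(x)=A^2+B^2+2xAB,\qquad-1\le x\le1,
$$

lies in the simplex, has coordinates bounded away from zero, and ends at $Y(1)=y$.

Let $m=\deg p$ and $0<u<1$. The function

$$
z\longmapsto z^m\,\tilde p\Big(Y\Big(\frac{z+z^{-1}}{2\cosh u}\Big)\Big)
$$

is a polynomial, and its value at $z=e^{-u}$ is $e^{-um}\tilde p(y)$. Let $\mathsf P_u$ be the Poisson measure on the unit circle at the point $e^{-u}$. Subharmonicity of the logarithm of the modulus gives

$$
\begin{aligned}
\frac1\kappa\log|\tilde p(y)|&\le2tu+\int D\big(Y(\cos\phi/\cosh u)\,\|\,\theta\big)\,\mathsf P_u(d\phi)\\
&\le2tu+\int D\big(Y(\cos\phi)\,\|\,\theta\big)\,\mathsf P_u(d\phi)+Cu^2.
\end{aligned}
$$

Since $Y_i(\cos\phi)=|A_i+B_ie^{\mathrm i\phi}|^2$, the last integrand equals $\operatorname{Re}H(e^{\mathrm i\phi})$, where

$$
H(z)=\log F+2\sum_i(A_i+B_iz)(A_i+B_i/z)\log(1+B_iz/A_i).
$$

The singularity at zero is removable, and $H$ is analytic and uniformly bounded on $|z|\le3/2$. The integral thus equals $H(e^{-u})$. Moreover,

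$$
H(1)=D(y\|\theta),\qquad H'(1)=2\sum_i(A_i+B_i)B_i=2(1-F).
$$

It follows that

$$
\kappa^{-1}\log|\Phi(y)|\le-2(t'-t)u+Cu^2.
$$

A small fixed $u$ makes the right side negative. Together with Step 1, this proves the first statement.

**Step 3: passage to the lattice.** Choose $\beta\in\mathbb L_\kappa$ such that $v=\beta-\kappa y^*$ satisfies $\|v\|_\infty\le1$. Put

$$
a=\sqrt{t\varepsilon/d},\qquad Q(w)=D(y^*+awv\,\|\,\theta).
$$

By Step 1 and (19), $\|\sqrt{y^*}-\sqrt\theta\|_2^2\le8t$. Hence $y^*_i\ge\varepsilon/2$, and $y^*_i+awv_i\ge\varepsilon/4$ for $w\in[-1,1]$. Consequently, on that interval,

$$
Q''(w)\le\frac{4da^2}\varepsilon=4t,\qquad|Q'(0)|\le a\sum_i\frac{2\,|\sqrt{y_i^*}-\sqrt{\theta_i}|}{\sqrt{\varepsilon/2}}\le8t.
$$

Consider the entire function

$$
g(w)=\tilde p(y^*+awv)\exp\{-\kappa(Q(0)+Q'(0)w+2tw^2)\}.
$$

We have $|g(0)|=1$ and $|g(w)|\le|\Phi(y^*+awv)|\le1$ on $[-1,1]$. On the unit disc, Bernstein's inequality gives $|g|\le3^{2t\kappa}e^{20t\kappa}\le e^{23t\kappa}$.

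In the upper or lower half-disc, the harmonic measure of the circular arc at $w$ is $\frac2\pi|\arg\frac{1+w}{1-w}|\le2|w|$. The maximum principle therefore gives $|g(w)|\le e^{46t\kappa|w|}$.

For large $\kappa$, it follows that $|g|\le e$ on the disc of radius $1/(46t\kappa)$. Schwarz's lemma then gives $|g(w)-g(0)|\le184\,t\kappa|w|$ on that disc. The point $w=1/(a\kappa)$ lies in the disc, because $t/a\le\sqrt{c_0}=10^{-3}$. At this point,

$$
|\Phi(\beta/\kappa)|\ge|g(w)|\ge1-0.184>1/2.
$$

This proves the second statement. ∎

### Proof of Lemma A.1(b)

Write $x=\beta_2$ and regard $M_\theta^{(\kappa)}$ as a binomial law in $x$. Bounded shifts of $x$ and $\kappa$ will be absorbed by increasing $t$ and decreasing $t'$ slightly, keeping $t<\min(t',\theta_2)$.

**Reduction to products.** Inequality (18) is linear in $p$. It suffices to prove it on the extreme rays of the pointed polyhedral cone of polynomials of degree at most $m=\lfloor2t\kappa\rfloor$ that are nonnegative on $\{0,\dots,\kappa\}$.

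A polynomial on an extreme ray has $m$ distinct zeros in this set. By nonnegativity, each maximal run of consecutive zeros that contains neither endpoint has even length. Up to a positive factor,

$$
p(x)=x^a(\kappa-x)^{a'}q(x)q(x+1),\qquad a,a'\in\{0,1\},\quad\deg q\le t\kappa.
$$

The weight $x^a(\kappa-x)^{a'}M_\theta^{(\kappa)}(x)$ is proportional to $M_\theta^{(\kappa-a-a')}(x-a)$. We may therefore assume that $a=a'=0$.

Let $\xi_0,\dots,\xi_\kappa$ be independent Bernoulli variables with mean $\theta_2$. Put $X=\xi_1+\dots+\xi_\kappa$ and $g=q(X+\xi_0)$, normalized so that $\mathbb Eg^2=1$. The Hoeffding decomposition of $g$ has only components of order at most $t\kappa$.

**The total mass.** By symmetry, the components of $g$ that involve $\xi_0$ have total squared norm at most $t$. Hence

$$
1-t\le\mathbb E\{\theta_1q(X)+\theta_2q(X+1)\}^2\le\theta_1+2\theta_1\theta_2\,\mathbb E\,q(X)q(X+1).
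$$

The second inequality uses $\theta_2<\theta_1$ and $\theta_1\mathbb Eq(X)^2+\theta_2\mathbb Eq(X+1)^2=1$. Thus

$$
M_\theta^{(\kappa)}(p)\ge\theta_2-t>0. \tag{20}
$$

**The tail.** Let $y$ be a probability vector such that $x_0=(\kappa+1)y_2$ is an integer and $1-F(\theta,y)\ge t'$. For real $\phi$, define

$$
\psi(0)=\sqrt{y_1/\theta_1},\qquad\psi(1)=e^{\mathrm i\phi}\sqrt{y_2/\theta_2},\qquad\Psi=\prod_{s=0}^{\kappa}\psi(\xi_s).
$$

Then $\mathbb E|\psi|^2=1$ and $|\mathbb E\psi|^2\le F(\theta,y)$. The Hoeffding components of $\Psi$ of order at most $t\kappa$ have total squared norm

$$
\Pr\{\operatorname{Bin}(\kappa+1,\,1-|\mathbb E\psi|^2)\le t\kappa\}\le e^{-2(t'-t)^2\kappa}.
$$

By the Cauchy–Schwarz inequality, for every $\phi$,

$$
\Big|\sum_xq(x)\sqrt{M_\theta^{(\kappa+1)}(x)\,M_y^{(\kappa+1)}(x)}\;e^{\mathrm i\phi x}\Big|=|\mathbb E\,g\Psi|\le e^{-(t'-t)^2\kappa}.
$$

The same bound holds for the Fourier coefficient at $x_0$. Since $x_0$ is a mode of $M_y^{(\kappa+1)}$, its probability is at least $1/(\kappa+2)$. Therefore

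$$
q(x_0)^2\,M_\theta^{(\kappa+1)}(x_0)\le(\kappa+2)\,e^{-2(t'-t)^2\kappa}.
$$

Finally,

$$
p(x)M_\theta^{(\kappa)}(x)\le\frac1{2\theta_2}\Big\{q(x)^2M_\theta^{(\kappa+1)}(x)+q(x+1)^2M_\theta^{(\kappa+1)}(x+1)\Big\}.
$$

Summing over the points in (18) and comparing with (20) completes the proof. ∎
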